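\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\R{\mathbb{R}}
\def\d{\mathrm{d}}
\def\cO{\mathcal{O}}
\def\cK{\mathcal{K}}
\def\cS{\mathcal{S}}
\def\cI{\mathcal{I}}
\def\loc{\mathrm{loc}}
\def\one{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Leb}{Leb}
\numberwithin{equation}{section}

\title[Sharp Regularity in a Lockdown Problem]{Sharp Regularity and Optimal Feedback in a Lockdown Problem with Diffusive Transmission Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the lockdown problem of Federico and Ferrari, in which the transmission rate of an SIR epidemic is a non-exploding diffusion with controlled drift. For a locally Lipschitz drift, a positive $C^2$ volatility and a cost that is Lipschitz in the share of infected, we prove that the value function is the unique bounded classical solution of the Bellman equation and is locally $C^{1,2/3}$. The exponent is optimal even under the stronger original hypotheses; in particular, the $C^2$ regularity asserted under them can fail. If the Hamiltonian is locally $C^{1,1}$, the value function is locally $C^{2,2/3}$, again with optimal exponent. For $C^2$ drifts affine in the control and the original class of convex costs, we prove strong solvability of the closed-loop system, previously assumed, and uniqueness of the optimal policy in two cases: at every initial state if the cost is strongly convex in the control and, without that condition, at any given initial state for almost every member of an explicit family of perturbations of the marginal lockdown cost. The second case includes bang-bang policies.
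\end{abstract}

\maketitle

{\textbf{MSC2010 subject classification}}: 93E20, 35H10, 35B65, 60H10, 92D30.

\section{Introduction}

A government facing an epidemic does not choose the transmission rate of the disease. It can push that rate down, at a price, while random events keep moving it. A usable lockdown rule must therefore react to the current state of the epidemic, and it must generate a well-defined evolution. Dynamic programming delivers such a rule through the derivatives of the minimal cost. In this paper we determine how smooth that cost is, and we give conditions under which the rule can be implemented.

We work in the model of Federico and Ferrari \cite{FF}, where the transmission rate of the SIR system \cite{KM} is a diffusion with controlled drift. Their main result, \cite[Theorem 3.3]{FF}, concerns smooth bounded coefficients and convex, monotone, semiconcave costs. It states that the value function $V$ is a $C^2$ solution of the Hamilton-Jacobi-Bellman (HJB) equation, and that the associated feedback is optimal \emph{if} the closed-loop system has a unique strong solution. That hypothesis is left unverified, also for their numerical example.

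Both questions are delicate because one Brownian motion drives three state variables. Among related works on regularity, we mention \cite{Calvia}, which treats a deterministic lockdown problem by dynamic programming; \cite{FFR}, where semiconvex supersolutions of degenerate HJB equations are shown to be differentiable along the range of the noise; \cite{dFSW}, which obtains $C^{1,1}$ value functions when both semiconcavity and semiconvexity can be proved; \cite{GM}, where mild solutions are built by partial smoothing; and \cite{Mimikos}, on weak solutions of kinetic HJB equations. Regarding the closed-loop system, the strong uniqueness theorems of \cite{CdR} and of the recent \cite{ChenHao} ask for H\"older continuity of the drift in the degenerate variable, which a bang-bang feedback lacks. Jumps are allowed in \cite{LS}, but only across a $C^3$ hypersurface to which the noise is nowhere tangent. We shall see that tangency does occur in the present model.

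Our main result is Theorem \ref{thm:main}. With no convexity, monotonicity or semiconcavity of the cost, and for every positive discount rate, $V$ is the unique bounded classical solution of the HJB equation, and $V\in C^{1,2/3}_\loc$. When the Hamiltonian is locally $C^{1,1}$ we obtain $V\in C^{2,2/3}_\loc$. Neither exponent can be raised, even for data allowed in \cite{FF}. Hence the $C^2$ assertion of \cite[Theorem 3.3]{FF} needs an additional hypothesis: we disprove it for the mean-reverting dynamics of that paper and a linear cost.

We then turn to the closed-loop system, for drifts affine in the control and costs as in \cite{FF}. If the cost is strongly convex in the control, as in their numerical example, a unique strong solution and a unique optimal policy exist from every initial state. Without strong convexity we prove the same, at any given initial state, for almost every perturbation of the marginal lockdown cost in a family of power series. No information on the shape of the switching set is needed. The exceptional null set may contain the unperturbed cost, for which we obtain an optimal weak solution.

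Taking the share of recovered as a clock, an idea already present in \cite{KM}, turns the HJB equation into a kinetic equation. We use the $L^p$ theory of Dong and Yastrzhembskiy \cite{DY}, together with the iteration of difference quotients of \cite[Section 5.3]{CC}, whose kinetic version is suggested in \cite{IM}. Pathwise uniqueness is derived from a pathwise form of the measure condition familiar in bang-bang control (see, e.g., \cite{WW}). Linear perturbations are used in \cite{DCW} to obtain generic bang-bang minimizers of deterministic problems, and our ``almost every'' is in the spirit of \cite{HSY}.

Section \ref{sec:setting} describes the problem and Section \ref{sec:main} solves it. The counterexamples are in Section \ref{sec:case}, and Section \ref{sec:concl} concludes. Four technical lemmas are proved in Appendix \ref{sec:app}.

\section{Problem Formulation}\label{sec:setting}

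\subsection{The Controlled Epidemic}
Fix $\alpha,L>0$, an open interval $\cI\subseteq(0,\infty)$, and a Brownian motion $W$ on a stochastic basis satisfying the usual conditions. Let $\mathcal A$ be the set of progressively measurable processes with values in $[0,L]$. Under the lockdown policy $\xi\in\mathcal A$, the shares of susceptible and infected and the transmission rate follow
\begin{equation}\label{eq:state}
\d S_t=-\beta_tS_tI_t\,\d t,\qquad \d I_t=(\beta_tS_t-\alpha)I_t\,\d t,\qquad \d\beta_t=b(\beta_t,\xi_t)\,\d t+\sigma(\beta_t)\,\d W_t .
\end{equation}
We write $X^\xi=(S,I,\beta)$, and $X^0$ when $\xi\equiv0$. The initial state $q=(x,y,z)$ belongs to
$$\cO:=\{(x,y,z):\ x>0,\ y>0,\ x+y<1,\ z\in\cI\}.$$

\subsection{The Planner's Problem}
Given a discount rate $\lambda>0$ and a running cost $C$, set
$$J(q;\xi):=\E\int_0^\infty e^{-\lambda t}C(I_t,\xi_t)\,\d t,\qquad V(q):=\inf_{\xi\in\mathcal A}J(q;\xi).$$
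The following is our \textbf{standing assumption}.

\begin{assumption}\label{ass:1}
\leavevmode
\begin{itemize}
\item[(i)] $b:\cI\times[0,L]\to\R$ is continuous, and locally Lipschitz in $z$ uniformly in $\xi$. Moreover, $\sigma\in C^2(\cI)$ and $\sigma>0$.
\item[(ii)] For every $z\in\cI$ and $\xi\in\mathcal A$, the process $\beta$ a.s.\ stays in $\cI$ at all times.
\item[(iii)] $C:[0,1]\times[0,L]\to\R$ is continuous, and Lipschitz in $y$ uniformly in $\xi$.
\end{itemize}
\end{assumption}

The next assumption is in force only where we say so.

\begin{assumption}\label{ass:2}
\leavevmode
\begin{itemize}
\item[(i)] $b(z,\xi)=b_0(z)-b_1(z)\xi$, with $b_0,b_1\in C^2(\cI)$.
\item[(ii)] $C$ is convex, and there is $K_0\ge0$ such that $y\mapsto C(y,\xi)-K_0y^2$ is concave for all $\xi$.
\end{itemize}
\end{assumption}

\begin{remark}
Besides Assumption \ref{ass:1} (where continuity of $b$ in $\xi$ is left implicit), \cite{FF} requires that $b$, $\sigma$ and all their $z$-derivatives be bounded by a common constant, that $C$ be nondecreasing in each variable with $C(0,0)=0$, and that Assumption \ref{ass:2}-(ii) hold. We call such data \emph{FF-admissible}.
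\end{remark}

Throughout, $K$ is a positive constant that may change from line to line.

\section{The Solution to the Planner's Problem}\label{sec:main}

Define
$$\mathcal Lv:=xyz(v_y-v_x)-\alpha yv_y+\tfrac12\sigma^2(z)v_{zz},\qquad C^\star(y,z,p):=\min_{\xi\in[0,L]}\big(C(y,\xi)+b(z,\xi)p\big).$$
The HJB equation is
\begin{equation}\label{eq:HJB}
\lambda v=\mathcal Lv+C^\star(y,z,v_z)\quad\text{on }\cO .
\end{equation}
A solution is \emph{classical} if it is $C^1$ and $v_{zz}$ exists and is continuous. This suffices for It\^o's formula, as $(S,I)$ has finite variation.

Put $r:=(1-x-y)/\alpha$ and $u:=-\log x$. The map $(x,y,z)\mapsto(r,u,z)$ is a smooth diffeomorphism, and we keep the same symbols for points, sets and functions in the two systems of coordinates. Since $\partial_r=-\alpha\partial_y$ and $\partial_u=x(\partial_y-\partial_x)$, we have $\mathcal L=y\cK$, where
$$\cK:=Y+a\,\partial_{zz},\qquad Y:=\partial_r+z\partial_u,\qquad a:=\frac{\sigma^2(z)}{2y}.$$
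Thus \eqref{eq:HJB} reads
\begin{equation}\label{eq:kin}
\cK v+F(q,v,v_z)=0,\qquad F(q,v,p):=\frac{C^\star(y,z,p)-\lambda v}{y}.
\end{equation}
For $q,q'$ in any compact set there is $M$ such that
\begin{equation}\label{eq:F}
\begin{gathered}
|F(q,0,0)|\le M,\\
|F(q,v,p)-F(q',v',p')|\le M\big((1+|v|+|p|)|q-q'|+|v-v'|+|p-p'|\big).
\end{gathered}
\end{equation}

The fields $Y$ and $\partial_z$ are left invariant for the group law
$$(r,u,z)\circ(r',u',z'):=(r+r',\,u+u'+r'z,\,z+z').$$
Let $\|(r,u,z)\|:=|r|^{1/2}+|u|^{1/3}+|z|$ and $d(q,q'):=\|q^{-1}\circ q'\|$. The ball $Q_\varrho(q):=\{d(q,\cdot)<\varrho\}$ has volume proportional to $\varrho^6$. H\"older spaces are Euclidean unless $d$ is mentioned. Finally, $\cS(U)$ is the space of functions $w$ with $w,w_z,w_{zz},Yw\in L^{18}(U)$. (Any large exponent would serve.)

The first preliminary result concerns general equations of the form \eqref{eq:kin}.

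\begin{proposition}\label{prop:reg}
On an open subset of $\R^3$, let $a$ be any positive locally Lipschitz function, let $F$ satisfy \eqref{eq:F}, and let $g,g_r,g_u\in L^{18}_\loc$. Suppose that $v\in\cS_\loc$ solves $\cK v+F(q,v,v_z)=g$ a.e.
\begin{itemize}
\item[(i)] We have $v\in C^1$ and $v_r,v_u\in\cS_\loc$.
\item[(ii)] If $g=0$, then $v\in C^{1,2/3}_\loc$ and $v_z\in C^{1,1/3}_\loc$, with interior bounds depending only on $a$, $M$ and local bounds for $|v|$. Moreover, $v_{zz}$ is locally Lipschitz in $z$, and $v_{rz},v_{uz}$ are locally $\nu$-H\"older with respect to $d$ for every $\nu<1$.
\end{itemize}
\end{proposition}

\begin{proof}
All estimates are local, on sets that shrink finitely many times. By Lemma \ref{lem:lin}-(i), $v\in C^{5/9}$ and $v_z$ is continuous. Let $e$ be the unit vector in the direction $r$ or $u$, and put $\delta_hv:=v(\cdot+he)-v$. These translations commute with $Y$, so that
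\begin{equation}\label{eq:diff}
|\cK\delta_hv|\le M\big(|\delta_hv|+|\delta_hv_z|\big)+f_h,\qquad f_h:=K|h|\big(1+|v_{zz}(\cdot+he)|\big)+|\delta_hg| .
\end{equation}
Here $\|f_h\|_{L^{18}}\le K|h|$. Lemma \ref{lem:lin}-(i) gives $\|\delta_hv\|_{C^{5/9}}\le K|h|^{5/9}$, hence $|\delta_h\delta_hv|\le K|h|^{10/9}$. Iterating the identity $\delta_hv=\frac12\delta_{2h}v-\frac12\delta_h\delta_hv$ until the step has a fixed size, we get $|\delta_hv|\le K|h|$. By the same lemma, $\delta_hv/h$ is now bounded in $\cS$ and in $C^{5/9}$. This proves (i).

If $g=0$, then
\begin{equation}\label{eq:vzz}
v_{zz}=-\big(v_r+zv_u+F(q,v,v_z)\big)/a
\end{equation}
is locally bounded, and so $|f_h|\le K|h|$. Lemma \ref{lem:lin}-(ii), applied to $\delta_hv/h$, gives $v_r,v_u\in C^{2/3}$, $v_{rz},v_{uz}\in C^{1/3}$, and the claim involving $d$. In particular $v_z$ is Lipschitz. Then \eqref{eq:vzz} shows that $v_{zz}$ is $C^{2/3}$, and Lipschitz in $z$.
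\end{proof}

\begin{proposition}\label{prop:ex}
Equation \eqref{eq:HJB} has a classical solution $v$ with $|v|\le\bar v:=\|C\|_\infty/\lambda$.
\end{proposition}

\begin{proof}
Take $\chi_n\in C_c^\infty(\cO;[0,1])$, equal to $1$ on any given compact set for large $n$. Let $\cK_n$ be the operator on $\R^3$ with coefficient $\chi_na+1-\chi_n$, and consider
\begin{equation}\label{eq:approx}
(\Lambda-\cK_n)w=\chi_ne^{\Lambda r}F\big(q,e^{-\Lambda r}w,e^{-\Lambda r}w_z\big).
\end{equation}
The right-hand side is Lipschitz in $(w,w_z)$ uniformly in $\Lambda$, and belongs to $L^{18}$ when $w=0$. By \eqref{eq:DY}, for large $\Lambda$ the contraction principle in the norm $\|w\|_{L^{18}}+\|w_z\|_{L^{18}}$ gives a solution $w\in\cS(\R^3)$. Then $v_n:=e^{-\Lambda r}w$ solves $\cK_nv_n+\chi_nF(q,v_n,\partial_zv_n)=0$, classically by Proposition \ref{prop:reg}.

For large $|q|$, the function $w(q\circ\cdot)$ is annihilated by $\Lambda-Y-\partial_{zz}$ in $Q_1(0)$. Lemma \ref{lem:lin}-(i) thus gives $|w(q)|\le K\|w\|_{L^{18}(Q_1(q))}\to0$ as $|q|\to\infty$. Suppose that $v_n>\bar v$ somewhere. Then $\phi:=w-\bar ve^{\Lambda r}$ attains a positive maximum. At that point $w_z=0$, $\cK_n\phi\le0$ and $F(q,v_n,0)<0$, whereas \eqref{eq:approx} gives
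$$\cK_n\phi=\Lambda\phi-\chi_ne^{\Lambda r}F(q,v_n,0)>0 .$$
Hence $v_n\le\bar v$, and symmetrically $v_n\ge-\bar v$. By Proposition \ref{prop:reg}-(ii), $v_n$ and $\partial_zv_n$ converge in $C^1_\loc(\cO)$ along a subsequence. The limit is the desired solution.
\end{proof}

To state the main theorem, let
$$\Xi(q):=\argmin_{\xi\in[0,L]}\big(C(y,\xi)+b(z,\xi)V_z(q)\big).$$
A \emph{selection} is a Borel map with $\widehat\xi(q)\in\Xi(q)$ for all $q$; one example is $\min\Xi(q)$. Its \emph{closed-loop system} is \eqref{eq:state} with $\xi_t=\widehat\xi(S_t,I_t,\beta_t)$. We say that the problem is \emph{well posed at $q$} if, for every selection, this system has a pathwise unique strong solution $X^\star$ starting at $q$, and $\widehat\xi(X^\star)$ is the unique optimal control in $\mathcal A$, up to $\d t\otimes\d\P$-null sets. Finally, we equip $[0,1]^{\mathbb N_0}$ with the product Lebesgue measure and set
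$$\kappa_\theta(y):=\sum_{j\ge0}\theta_j\,(y/2)^j,\qquad\theta\in[0,1]^{\mathbb N_0}.$$

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:1} hold, and let $\lambda>0$.
\begin{itemize}
\item[(i)] $V$ is the unique bounded classical solution of \eqref{eq:HJB}. Moreover, $V\in C^{1,2/3}_\loc(\cO)$ and $V_z\in C^{1,1/3}_\loc(\cO)$.
\item[(ii)] If $C^\star\in C^{1,1}_\loc((0,1)\times\cI\times\R)$, then $V\in C^{2,2/3}_\loc(\cO)$.
\item[(iii)] A control $\xi$ is optimal if and only if $\xi_t\in\Xi(X^\xi_t)$, $\d t\otimes\d\P$-a.e. For every selection and every $q$, the closed-loop system has a weak solution, unique in law, whose cost is $V(q)$.
\item[(iv)] Let Assumption \ref{ass:2} hold, and let $\xi\mapsto C(y,\xi)-\frac{c_0}2\xi^2$ be convex for some $c_0>0$ and all $y$. Then $V\in C^{2,2/3}_\loc(\cO)$, and the problem is well posed at every $q\in\cO$.
\item[(v)] Let Assumption \ref{ass:2} hold, and fix $q\in\cO$. For almost every $\theta$, the problem with running cost $C(y,\xi)+\kappa_\theta(y)\xi$ is well posed at $q$.
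\end{itemize}
\end{theorem}

\begin{proof}
We use the stopping times $\tau_n$ of Lemma \ref{lem:loc}.

\smallskip
\emph{Proof of (i) - Step 1.} Let $v$ be any bounded classical solution. One exists by Proposition \ref{prop:ex}, and each has the stated regularity by Proposition \ref{prop:reg}. The function
$$\Theta(q,\xi):=C(y,\xi)+b(z,\xi)v_z(q)-C^\star(y,z,v_z(q))\ge0$$
is locally Lipschitz in $q$, uniformly in $\xi$. For $\xi\in\mathcal A$ and $X=X^\xi$, It\^o's formula gives
\begin{equation}\label{eq:ito}
\E\Big[\int_0^{\tau_n}e^{-\lambda t}C(I_t,\xi_t)\,\d t+e^{-\lambda\tau_n}v(X_{\tau_n})\Big]=v(q)+\E\int_0^{\tau_n}e^{-\lambda t}\Theta(X_t,\xi_t)\,\d t .
\end{equation}
Letting $n\to\infty$, we find
\begin{equation}\label{eq:fund}
J(q;\xi)=v(q)+\E\int_0^\infty e^{-\lambda t}\Theta(X_t,\xi_t)\,\d t .
\end{equation}
In particular $V\ge v$.

\smallskip
\emph{Proof of (i) - Step 2.} Let $\widehat\xi(q)$ be the smallest zero of $\Theta(q,\cdot)$. For $j\in\mathbb N$, define $\xi^j\in\mathcal A$ and its state $X$ recursively by $\xi^j_t:=\widehat\xi(X_{\lfloor jt\rfloor/j})$. For $t\le\tau_n$ we have $\Theta(X_t,\xi^j_t)\le K_n|X_t-X_{\lfloor jt\rfloor/j}|$, and the coefficients of \eqref{eq:state} are bounded. Hence \eqref{eq:ito} yields
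$$V(q)\le J(q;\xi^j)\le v(q)+K_nj^{-1/2}+(\bar v+\|v\|_\infty)\,\E\, e^{-\lambda\tau_n}.$$
Letting $j\to\infty$ and then $n\to\infty$, we conclude that $V=v$.

\smallskip
\emph{Proof of (ii).} Let $e$ stand for $r$ or $u$. By Proposition \ref{prop:reg}-(i), $w:=V_e$ belongs to $\cS_\loc$. Differentiating \eqref{eq:kin} gives
$$\cK w+F_e+F_vw+F_pw_z=-a_eV_{zz},$$
with the derivatives of $F$ evaluated at $(q,V(q),V_z(q))$. They are locally Lipschitz functions of $q$, so the lower-order terms satisfy \eqref{eq:F}. The right-hand side has $r$- and $u$-derivatives in $L^{18}_\loc$, because $V_r,V_u\in\cS_\loc$. Proposition \ref{prop:reg}-(i) gives $w\in C^1$. By \eqref{eq:vzz}, $V_{zz}$ is then locally Lipschitz, and $a_eV_{zz}$ can be included among the lower-order terms. Proposition \ref{prop:reg}-(ii) now gives $w\in C^{1,2/3}_\loc$ and $w_z\in C^{1,1/3}_\loc$. Thus all second derivatives of $V$ are locally $C^{2/3}$.

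\smallskip
\emph{Proof of (iii).} Identity \eqref{eq:fund} holds with $v=V$ on every stochastic basis. It remains to invoke Lemma \ref{lem:loc} for the weak solution.

\smallskip
\emph{Proof of (iv).} Put $H(y,p):=\min_{\xi\in[0,L]}(C(y,\xi)-p\xi)$. By Lemma \ref{lem:prox}, the minimizer, which equals $-H_p$, is unique and Lipschitz in $(y,p)$. Assumption \ref{ass:2}-(ii) gives $0\le H_{yy}\le2K_0$ in distributions. All second derivatives of $H$ are therefore bounded, and (ii) applies to $C^\star=b_0p+H(y,b_1p)$. The only selection is $-H_p(y,b_1V_z)$, which is locally Lipschitz. The closed-loop system has a unique local strong solution, which is global by Lemma \ref{lem:loc}. By (iii), it generates the unique optimal control.

\smallskip
\emph{Proof of (v) - Step 1.} For $\kappa\in C^1([0,1])$, let $V^\kappa$ and $\Xi^\kappa$ refer to the cost $C+\kappa(y)\xi$, to which (i) and (iii) apply. With the notation of Lemma \ref{lem:prox}, set
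$$\psi^\kappa:=b_1V^\kappa_z-\kappa(y),\qquad \ell^\kappa(\cdot,h):=\Leb\{s\in\R:\ |m(y,s)-\psi^\kappa|\le h\}.$$
Then $\xi\in\Xi^\kappa$ if and only if $\psi^\kappa\in\partial C(y,\xi)$. We claim that each point $(\bar x,\bar y,\bar z)\in\cO$ has a neighborhood $U\Subset\cO$ and a polynomial $\eta(y)$ such that
\begin{equation}\label{eq:trans}
\psi^{\kappa+\varepsilon\eta}-\psi^\kappa\le-\varepsilon/2\quad\text{on $U$, for all $\kappa\in C^1([0,1])$ and $\varepsilon\ge0$.}
\end{equation}

For any $\kappa,\eta\in C^1([0,1])$, the difference $w:=V^{\kappa+\eta}-V^\kappa$ satisfies $|\cK w|\le M(|w|+|w_z|+|\eta(y)|)$ locally, with $M$ independent of $\kappa$ and $\eta$. Also $|w|\le LG_\eta$, where
$$G_\eta:=\sup_{\xi\in\mathcal A}\E\int_0^\infty e^{-\lambda t}|\eta(I_t)|\,\d t$$
is viewed as a function of the initial state. For $U\Subset U'\Subset\cO$, Lemma \ref{lem:lin}-(i) gives
\begin{equation}\label{eq:stab}
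\sup_U\big|b_1(V_z^{\kappa+\eta}-V_z^\kappa)\big|\le K\big(\|G_\eta\|_{L^{18}(U')}+\|\eta(y)\|_{L^{18}(U')}\big).
\end{equation}

The uncontrolled process $I^0$ spends zero time at $\bar y$. Indeed, its derivative vanishes at almost every such time, so that $S_t\beta_t=\alpha$. Since $\d\langle S\beta\rangle_t=S_t^2\sigma^2(\beta_t)\,\d t$, these times form a null set by the occupation formula. Now let $\eta_j(y):=(1-(y-\bar y)^2)^j$. By \eqref{eq:gir}, for every control and $\delta\in(0,1)$,
$$\E\,\eta_j(I_t)\le(1-\delta^2)^j+K_n\P(|I^0_t-\bar y|\le\delta)^{1/2}+\P(\tau_n\le t).$$
Integrate against $e^{-\lambda t}\d t$, and let $j\to\infty$, $\delta\to0$, $n\to\infty$ in this order. We get $G_{\eta_j}\to0$ pointwise. By dominated convergence, the right-hand side of \eqref{eq:stab} is at most $1/4$ for some $\eta=\eta_j$, hence at most $\varepsilon/4$ for $\varepsilon\eta$. Shrinking $U$ so that $\eta\ge3/4$ on it, we obtain \eqref{eq:trans}.

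\smallskip
\emph{Proof of (v) - Step 2.} We show that for almost every $\theta$ the following holds with $\kappa=\kappa_\theta$: for every control on every basis, almost every path $\omega$ of the state started at $q$ satisfies
\begin{equation}\label{eq:meas}
\limsup_{h\downarrow0}\frac1h\int_0^T\ell^\kappa(\omega_t,h)\,\d t<\infty\qquad\text{for all }T>0 .
\end{equation}
Fix a continuous path $\omega$ in $\cO$, a time $T$, a function $\kappa$, and a pair $(U,\eta)$ from Step 1. By \eqref{eq:trans} and \eqref{eq:stab}, for $q'=(x',y',z')\in U$ the map $\varepsilon\mapsto\psi^{\kappa+\varepsilon\eta}(q')$ is a homeomorphism of $\R$ with $2$-Lipschitz inverse. Let $\varepsilon(q',s)$ be the preimage of $m(y',s)$. Let $\mathfrak m$ be the image of $\one_U(\omega_t)\,\d t\,\d s$ on $[0,T]\times\R$ under $(t,s)\mapsto\varepsilon(\omega_t,s)$. This measure is locally finite, because $|s-m(y',s)|\le L$. Moreover,
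$$\int_0^T\one_U(\omega_t)\,\ell^{\kappa+\varepsilon\eta}(\omega_t,h)\,\d t\le\mathfrak m([\varepsilon-2h,\varepsilon+2h]),$$
which is $O(h)$ for almost every $\varepsilon$, by Lebesgue's differentiation theorem.

Consider the set of pairs $(\theta,\omega)$ for which $\int_0^T\one_U(\omega_t)\ell^{\kappa_\theta}(\omega_t,h)\,\d t$ is not $O(h)$. It is Borel, since $(\theta,q')\mapsto\psi^{\kappa_\theta}(q')$ is continuous by \eqref{eq:stab} and dyadic $h$ suffice. Adding $\varepsilon\eta$ to $\kappa_\theta$ moves $\theta$ in a fixed direction that involves finitely many coordinates. For fixed $\omega$, the set meets every line with this direction in a null set. By Fubini's theorem, each of its $\omega$-sections is null.

Countably many sets $U$ cover $\cO$, and finitely many of them cover $\omega([0,T])$. A second use of Fubini's theorem shows that, for almost every $\theta$, almost every path of $X^0$ satisfies \eqref{eq:meas}. By \eqref{eq:gir}, the same is then true under any control.

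\smallskip
\emph{Proof of (v) - Step 3.} Fix such a $\theta$ and drop the superscript $\kappa$. Let $\xi,\xi'$ be controls on a common basis, whose states $X,X'$ start at $q$ and satisfy $\xi_t\in\Xi(X_t)$ and $\xi'_t\in\Xi(X'_t)$ a.e. We prove that $X=X'$.

The process $\Delta_t:=\int_{\beta'_t}^{\beta_t}\d z/\sigma(z)$ has no martingale part. On $[0,\tau_n]$, It\^o's formula and Gronwall's lemma give
\begin{equation}\label{eq:Delta}
\begin{gathered}
|\dot\Delta_t|\le K(|\Delta_t|+|\xi_t-\xi_t'|),\qquad|\beta_t-\beta_t'|\le K|\Delta_t|,\\
|S_t-S_t'|+|I_t-I_t'|\le K\int_0^t|\Delta_s|\,\d s .
\end{gathered}
\end{equation}
Let $\rho:=\tau_n\wedge\inf\{t:\Delta_t\ne0\}$ and $\rho_h:=\tau_n\wedge\inf\{t:|\Delta_t|=h\}$, so that $\rho_h\downarrow\rho$ as $h\downarrow0$. Since $\psi\in C^1$, there is a constant $K_1$ with
$$\epsilon_h:=\sup_{\rho\le t\le\rho_h}\big(|\psi(X_t)-\psi(X_t')|+\sqrt{K_0}\,|I_t-I_t'|\big)\le K_1h .$$
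Lemma \ref{lem:prox} gives $|\xi_t-\xi'_t|\le\epsilon_h+\ell(X_t,\epsilon_h)$ a.e.\ on $[\rho,\rho_h]$. On the event $B:=\{\rho<\tau_n\}$ we have, for small $h$,
$$h=|\Delta_{\rho_h}|\le K(\rho_h-\rho)h+K\int_\rho^{\rho_h}\ell(X_t,\epsilon_h)\,\d t .$$
Therefore
\begin{equation}\label{eq:sep}
\liminf_{h\downarrow0}\frac1h\int_\rho^{\rho_h}\ell(X_t,\epsilon_h)\,\d t>0\quad\text{a.s.\ on }B .
\end{equation}

If $\psi_z(X_\rho)=0$, then \eqref{eq:Delta} and the continuity of $\psi_z$ imply $\epsilon_h=o(h)$. In this case \eqref{eq:sep} contradicts \eqref{eq:meas}. So $B\cap\{\psi_z(X_\rho)=0\}$ is null.

For the remaining case, let $Z^s_t:=\psi(X_t)-m(I_t,s)$. The function $m$ is Lipschitz, and $\psi_z$ is locally Lipschitz in $z$ by Proposition \ref{prop:reg}. It\^o's formula for mollifications of $\psi$ then shows that, up to $\tau_n$, $Z^s$ is a semimartingale with martingale part $\int(\sigma\psi_z)(X_t)\,\d W_t$ and with drift bounded uniformly in $s$. By Tanaka's formula, its local time at any level has expected increment at most $K(\E[\rho_h-\rho])^{1/2}$ over $[\rho,\rho_h]$. For $h\le1$, the inequality $|Z_t^s|\le K_1h$ confines $s$ to a fixed bounded interval. Applying the occupation formula and integrating in $s$, we get
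$$\E\int_\rho^{\rho_h}\ell(X_t,K_1h)\,(\sigma\psi_z)^2(X_t)\,\d t\le Kh\,(\E[\rho_h-\rho])^{1/2}=o(h).$$
By Fatou's lemma and \eqref{eq:sep}, $B\cap\{\psi_z(X_\rho)\ne0\}$ is null as well.

As $n$ is arbitrary, $X=X'$. Then $|\xi_t-\xi_t'|\le\ell(X_t,0)=0$ a.e., by \eqref{eq:meas}. In particular, every closed-loop system is pathwise unique. It has a weak solution by (iii), hence a strong one by the Yamada--Watanabe theorem \cite[Section 5.3.D]{KS}. By (iii) again, the resulting control is the unique optimal one.
\end{proof}

\begin{remark}
If $C(y,\xi)=C(y,0)+c\,\xi$, then \eqref{eq:meas} forces $\psi(X_t)\ne c$ a.e. The optimal policy in (v) then takes only the values $0$ and $L$. The perturbed cost need not be jointly convex, so the generality of part (i) is used in the proof of (v).
\end{remark}

\section{A Case Study with Counterexamples}\label{sec:case}

Take $L=1$, $\cI=(0,\gamma)$, and
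\begin{equation}\label{eq:ex}
b(z,\xi)=\vartheta(\widehat\beta-z)-\varepsilon f(z)\xi,\qquad\sigma(z)=\sigma_0z(\gamma-z).
\end{equation}
Here $\gamma,\vartheta,\sigma_0>0$, $\widehat\beta\in[0,\gamma)$, $\varepsilon\ge0$, and $f$ is a polynomial of degree at most two. We require $b(0,\xi)\ge0\ge b(\gamma,\xi)$ for all $\xi$. The drift of $-\log(\beta_t(\gamma-\beta_t))$ is then bounded above, so Assumption \ref{ass:1}-(ii) holds. The choice $f\equiv1$, $\varepsilon=\vartheta\widehat\beta$ gives the dynamics of \cite[Section 4]{FF}. With the quadratic cost $(y/\bar y)^2+\xi^2/2$ used there, Theorem \ref{thm:main}-(iv) applies and justifies the feedback computed in that paper.

Consider instead the linear cost $C(y,\xi)=y+\varepsilon c\,\xi$, with $c>0$. The data are FF-admissible, and \eqref{eq:HJB} becomes
\begin{equation}\label{eq:lin}
\tfrac12\sigma^2V_{zz}=G+\varepsilon\Phi^+,\qquad\Phi:=fV_z-c,\qquad G:=\lambda V-y\,YV-y-\vartheta(\widehat\beta-z)V_z .
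\end{equation}

We need two observations. First, $V$ and $V_z$ depend continuously on $(\widehat\beta,\varepsilon,f)$ in $C^1_\loc$. This follows from the uniform bounds of Proposition \ref{prop:reg} and the uniqueness in Theorem \ref{thm:main}-(i).

Second, let $V^0$ be the value function for $\varepsilon=0$, and let $P_t$ be the semigroup of $\mathcal G:=\mathcal L+\vartheta(\widehat\beta-z)\partial_z$. Dynkin's formula gives
$$V^0=\frac y\lambda+\frac{\mathcal Gy}{\lambda^2}+\frac{\mathcal G^2y}{\lambda^3}+\frac1{\lambda^3}\int_0^\infty e^{-\lambda t}P_t\mathcal G^3y\,\d t .$$
The coefficients of the state equation and $\mathcal G^3y$ are polynomials, which may be cut off outside the bounded invariant set $\cO$. The usual moment bounds for derivatives with respect to the initial state \cite[Chapter 2]{Krylov} then give $\|P_t\mathcal G^3y\|_{C^2(\cO)}\le Ke^{Kt}$. Since $\mathcal Gy=xyz-\alpha y$ and $\partial_{zz}\mathcal G^2y=2xy(x-y)$, as $\lambda\to\infty$ we have
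\begin{equation}\label{eq:asym}
\lambda^2V^0_z\to xy\ \text{ in }C^1(\cO),\qquad\lambda^3V^0_{zz}\to2xy(x-y)\ \text{ uniformly}.
\end{equation}

\subsection{The Loss of Second-Order Smoothness}

\begin{proposition}\label{prop:notC2}
Fix $\alpha,\gamma,\vartheta,\sigma_0>0$. Let $f\equiv1$, $\varepsilon=\vartheta\widehat\beta$, and $C=y+\varepsilon c\,\xi$ with $c=1/(15\lambda^2)$. For all large $\lambda$ and all sufficiently small $\widehat\beta>0$ (depending on $\lambda$), we have $V\notin C^2(\cO)$.
\end{proposition}

\begin{proof}
\emph{Step 1.} Fix $z_0\in\cI$ and work on $[\frac15,\frac13]\times[\frac1{10},\frac12]\times\{z_0\}$. By the two observations, $\lambda^2V_z-xy$ is as small as we wish in $C^1$, and $\lambda^3V_{zz}-2xy(x-y)$ is uniformly small. Hence $\Phi_y>0$, and $\{\Phi=0\}$ is a continuous graph over $[\frac15,\frac13]$, close to $y=1/(15x)$. We have $V_{zz}<0$ at its left end and $V_{zz}>0$ at its right end. So there is $q_0=(x_0,y_0,z_0)$ with
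$$\Phi(q_0)=\Phi_z(q_0)=0,\qquad A:=\Phi_y(q_0)>0 .$$
At this point the noise is tangent to the switching surface.

\emph{Step 2.} Suppose that $V\in C^2$, so that $G\in C^1$. Write
$$D_h\varphi(s):=\varphi(x_0,y_0+h,z_0+s)+\varphi(x_0,y_0-h,z_0+s)-2\varphi(x_0,y_0,z_0+s).$$
Since $\Phi_z$ is Lipschitz in $z$, we have $|\Phi(x_0,y_0,z_0+s)|\le Ks^2$. Let $\delta:=A/(6K)$ and $s_h:=\sqrt{\delta h}$. Uniformly for $|s|\le s_h$,
$$D_h\Phi^+(s)\ge Ah-3K\delta h-o(h)=Ah/2-o(h),\qquad D_hG(s)=o(h).$$
By \eqref{eq:lin}, there is $c_1>0$ such that $(D_hV)''\ge c_1h$ on $[-s_h,s_h]$ for small $h$. Consequently,
$$D_hV(s_h)+D_hV(-s_h)-2D_hV(0)\ge c_1\delta h^2 .$$
On the other hand, continuity of $V_{yy}$ gives $D_hV(s)=h^2V_{yy}(q_0)+o(h^2)$ for $|s|\le s_h$. The left-hand side is thus $o(h^2)$, a contradiction.
\end{proof}

\begin{remark}
Step 1 in the proof of \cite[Theorem 3.3]{FF} differentiates twice the resolvent of a bounded continuous function, using dominated convergence. The Gaussian bounds available for the derivatives of the transition density are not integrable at $t=0$, and this is where that argument breaks down.
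\end{remark}

\subsection{The Optimality of the Exponent $2/3$}

\begin{proposition}\label{prop:sharp}
\leavevmode
\begin{itemize}
\item[(i)] There are FF-admissible data for which $V\notin C^{1,\mu}_\loc(\cO)$ for every $\mu>2/3$.
\item[(ii)] There are FF-admissible data, satisfying the hypotheses of Theorem \ref{thm:main}-(iv), for which $V\notin C^{2,\mu}_\loc(\cO)$ for every $\mu>2/3$.
\end{itemize}
\end{proposition}

\begin{proof}
We use \eqref{eq:ex} with $\alpha=\gamma/8$ and $\widehat\beta=\gamma/2$. For $\zeta\in\mathcal J:=[\gamma/4,3\gamma/4]$, let $q_\zeta$ be the point $(x,y,z)=(\frac12,\frac14,\zeta)$.

\emph{Proof of (i).} Take the linear cost with $c=1$. At $q_\zeta$ we have $xy=\partial_u(xy)=\frac18$ and $Y(xy)=\frac18(\zeta-\gamma/2)$. By \eqref{eq:asym} we can fix $\lambda$ so that, when $\varepsilon=0$,
\begin{equation}\label{eq:signs}
V_z(q_\zeta)>0,\quad V_{uz}(q_\zeta)>0\quad(\zeta\in\mathcal J),\qquad YV_z(q_{\gamma/4})<0<YV_z(q_{3\gamma/4}).
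\end{equation}
For $\zeta\in\mathcal J$ and $\mathbf f\in\R^3$, use the polynomial $f(z)=f_0+f_1(z-\zeta)+f_2(z-\zeta)^2$. The function $N:=\partial_z(2G/\sigma^2)$ involves only $V$, $V_z$ and their first derivatives, so it is jointly continuous in the point and the parameters. Let $\mathbf g(\zeta,\mathbf f)\in\R^3$ collect the first three Taylor coefficients at $s=0$ of
$$\big(V_z(q_\zeta)+V_{zz}(q_\zeta)s+\tfrac12N(q_\zeta)s^2\big)^{-1}.$$
For $\varepsilon=0$ this vector does not depend on $\mathbf f$. Choose a closed ball $\mathcal B$ that contains its range in the interior. For small $\varepsilon>0$ and all $(\zeta,\mathbf f)\in\mathcal J\times\mathcal B$, the data are FF-admissible, \eqref{eq:signs} holds, and $\mathbf g\in\mathcal B$. Let $\Pi$ be the projection on $\mathcal J$. By Brouwer's theorem, the map
$$(\zeta,\mathbf f)\mapsto\big(\Pi(\zeta-YV_z(q_\zeta)),\ \mathbf g(\zeta,\mathbf f)\big)$$
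has a fixed point, which we use as data. By \eqref{eq:signs}, $\zeta$ is not an endpoint of $\mathcal J$. Hence $YV_z(q_\zeta)=0$.

Let $\nu\in(0,1)$. The identity $\mathbf f=\mathbf g$ first gives $\Phi(q_{\zeta+s})=O(s^2)$. By Proposition \ref{prop:reg}, $N$ is $\nu$-H\"older in $z$, so \eqref{eq:lin} yields
$$V_{zz}(q_{\zeta+s})=V_{zz}(q_\zeta)+N(q_\zeta)s+O(|s|^{1+\nu}).$$
Integrating, and using $\mathbf f=\mathbf g$ again, we obtain $\Phi(q_{\zeta+s})=O(|s|^{2+\nu})$. Moreover, $Y\Phi=f\,(V_{rz}+zV_{uz})$ vanishes at $q_\zeta$ and is $\nu$-H\"older with respect to $d$. Also $\Phi_u=V_{uz}/V_z>0$ at $q_\zeta$. Finally, differentiating \eqref{eq:kin} shows that $\cK V_u-\varepsilon y^{-1}\Phi_u\one_{\{\Phi>0\}}$ is continuous. Lemma \ref{lem:sharp}, with $w=V_u$, proves the claim.

\emph{Proof of (ii).} Take $\varepsilon=0$, any $\lambda>0$, and $C(y,\xi)=((y-\frac14)^+)^2+\xi^2$. By the proof of Theorem \ref{thm:main}-(ii), $V_{uu}\in\cS_\loc$, and $V_{uuz},V_{uzz}$ are continuous. Differentiating \eqref{eq:kin} twice shows that $\cK V_{uu}+2x^2y^{-1}\one_{\{y>1/4\}}$ is continuous. The function $\Phi:=y-\frac14$ does not depend on $z$, and satisfies $\Phi_u=x$ and $Y\Phi=xz-\alpha$. Lemma \ref{lem:sharp} therefore applies to $w=V_{uu}$ at $q_{\gamma/4}$.
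\end{proof}

\section{Conclusions}\label{sec:concl}

The kinetic form of the HJB equation identifies the exact H\"older regularity of the minimal cost in the model of \cite{FF}: it is $C^{1,2/3}$ under Assumption \ref{ass:1}, and $C^{2,2/3}$ when the Hamiltonian is $C^{1,1}$. With linear lockdown costs, $C^2$ regularity can be lost where the noise is tangent to the switching surface. The marginal cost $V_z$ of the transmission rate nevertheless remains $C^1$. Under Assumption \ref{ass:2}, this leads to a unique optimal policy adapted to the noise, always for strongly convex lockdown costs and almost always, in the sense of Theorem \ref{thm:main}-(v), otherwise. We do not know whether the exceptional set in that statement is empty.

\appendix

\section{Technical results}\label{sec:app}

\begin{lemma}\label{lem:loc}
Fix $q\in\cO$. There are open convex sets $\cO_n\Subset\cO$ increasing to $\cO$, constants $K_n$, and stopping times $\tau_n\le n$ depending only on $W$, with $\tau_n\uparrow\infty$, such that the following holds on every stochastic basis. For every control $\xi$, we have $X^\xi_t\in\cO_n$ for $t\le\tau_n$, and
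\begin{equation}\label{eq:gir}
\P(X^\xi\in A)\le K_n\P(X^0\in A)^{1/2}+\P(\tau_n\le T)
\end{equation}
for all Borel sets $A\subset C([0,T];\cO)$. Moreover, for any Borel feedback $\widehat\xi:\cO\to[0,L]$, the closed-loop system has a weak solution, unique in law.
\end{lemma}

\begin{proof}
Let $\beta^+$ and $\beta^-$ be the diffusions with volatility $\sigma$ and the locally Lipschitz drifts $\max_\xi b$ and $\min_\xi b$. By measurable selection, each is a controlled process up to its exit from $\cI$. Neither exits, by Assumption \ref{ass:1}-(ii), and this is a property of their laws. Apply a primitive of $1/\sigma$ and subtract $W$. The equations become ordinary differential equations, and comparison gives $\beta^-\le\beta^\xi\le\beta^+$. Let $\tau_n$ be the minimum of $n$ and the first exit time of $\beta^\pm$ from the $n$-th interval of a compact exhaustion of $\cI$. Up to $\tau_n$, both $S$ and $I$ have a deterministic positive lower bound, and $S+I\le x+y<1$. This gives $\cO_n$.

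For the control $\xi'=\xi\one_{[0,\tau_n]}$, the Girsanov kernel $(b(\beta,\xi')-b(\beta,0))/\sigma(\beta)$ is bounded and vanishes after time $n$. Girsanov's theorem and the Cauchy--Schwarz inequality give \eqref{eq:gir}. The kernel is also bounded for the feedback $\widehat\xi\one_{\cO_n}$, whose system thus has a weak solution, unique in law. These laws are consistent up to the exit times from $\cO_n$, which are at least $\tau_n$. The last claim follows.
\end{proof}

We shall use the following special case of \cite[Theorem 2.5-(i), arXiv version]{DY}, with time variable $-r$. \emph{Let $a$ be Lipschitz on $\R^3$, bounded, and bounded away from zero. There are $\Lambda_0$ and $K$ such that, for $\Lambda\ge\Lambda_0$, the map $\Lambda-\cK:\cS(\R^3)\to L^{18}(\R^3)$ is bijective and}
\begin{equation}\label{eq:DY}
\Lambda\|w\|_{L^{18}}+\Lambda^{1/2}\|w_z\|_{L^{18}}+\|w_{zz}\|_{L^{18}}+\|Yw\|_{L^{18}}\le K\|(\Lambda-\cK)w\|_{L^{18}} .
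\end{equation}
The next estimates are of a standard type. We include the proof because the endpoint exponents matter.

\begin{lemma}\label{lem:lin}
Let $U\Subset U'$ be bounded open sets, and let $a$ be positive and Lipschitz on $\overline{U'}$. Suppose that $w\in\cS(U')$ and $|\cK w|\le M(|w|+|w_z|)+f$ a.e. Then, with constants independent of $w$ and $f$:
\begin{itemize}
\item[(i)] $\|w\|_{\cS(U)}+\|w\|_{C^{5/9}(U)}+\|w_z\|_{C^{2/9}(U)}\le K\big(\|w\|_{L^{18}(U')}+\|f\|_{L^{18}(U')}\big)$;
\item[(ii)] $\|w\|_{C^{2/3}(U)}+\|w_z\|_{C^{1/3}(U)}\le K\big(\|w\|_{L^{18}(U')}+\|f\|_{L^\infty(U')}\big)$. For each $\nu<1$, a bound of the same form holds for the $\nu$-H\"older seminorm of $w_z$ on $U$ with respect to $d$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $E$ be the sum of norms on the right of (i). Take $\chi_n\in C_c^\infty(U';[0,1])$ with $\chi_0=1$ near $\overline U$, $\chi_{n+1}=1$ near the support of $\chi_n$, and $|D^j\chi_n|\le K2^{nj}$ for $j\le2$. Put $A_n:=\|(\chi_nw)_z\|_{L^{18}}=O(2^n)$. Extending $a$ and applying \eqref{eq:DY} to $\chi_nw$, we get
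$$\Lambda^{1/2}A_n\le K'\big(2^nA_{n+1}+(\Lambda+4^n)E\big),$$
where we may assume $K'\ge\Lambda_0^{1/2}$. The choice $\Lambda^{1/2}=2^{n+2}K'$ gives $A_n\le\frac14A_{n+1}+K2^nE$, whence $A_0\le KE$. Applying \eqref{eq:DY} with a cutoff supported in $\{\chi_0=1\}$ now bounds $\|w\|_{\cS(U)}$.

\emph{Step 2.} Let $\widetilde w=\chi w$, with a cutoff $\chi\in C_c^\infty(U')$ equal to $1$ on $U$. Fix $q_0\in U$, and set $a_0:=a(q_0)$ and $f_0:=Y\widetilde w+a_0\widetilde w_{zz}$. Kolmogorov's fundamental solution \cite{Kolm},
$$\Gamma(r,u,z)=-\frac{\sqrt3}{2\pi a_0r^2}\exp\Big(\frac{z^2}{4a_0r}+\frac{3(u-rz/2)^2}{a_0r^3}\Big)\one_{\{r<0\}},$$
gives $\partial_z^j\widetilde w(q)=\int(\partial_z^j\Gamma)(q'^{-1}\circ q)f_0(q')\,\d q'$ for $j=0,1$. The kernel $\partial_z^j\Gamma$ is smooth off the origin and homogeneous of degree $-4-j$ for the dilations $(\varrho^2r,\varrho^3u,\varrho z)$. It lies in $L^{18/17}_\loc$, so $|w|+|w_z|\le KE$ on $U$.

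Suppose that, for $s=0$ or $s=1/3$,
\begin{equation}\label{eq:morrey}
\|f_0\|_{L^{18}(Q_\varrho(q_0))}\le A\varrho^{1/3-s}\qquad\text{for all }\varrho>0 .
\end{equation}
Let $q_1=q_0\circ(r,u,z)\in U$ and $\delta\ge\|(r,u,z)\|$. On $Q_{K\delta}(q_0)$, estimate the integrals for $q_0$ and $q_1$ separately by H\"older's inequality. On each dyadic shell outside this ball, use the mean value theorem and the homogeneity of the kernel, together with $\int_{Q_\varrho(q_0)}|f_0|\le KA\varrho^{6-s}$. We obtain
\begin{equation}\label{eq:dyadic}
|\partial_z^jw(q_1)-\partial_z^jw(q_0)|\le KA\Big[\delta^{2-j-s}+\sum_{\varrho}\varrho^{2-j-s}\Big(\frac{|z|}\varrho+\frac{|r|}{\varrho^2}+\frac{|u|}{\varrho^3}\Big)\Big],
\end{equation}
where $\varrho$ runs through the numbers $2^n\delta\le K$, $n\ge0$. If $h=|q_1-q_0|$, take $\delta=Kh^{1/3}$. The inner parenthesis is at most $Kh\varrho^{-3}$, so \eqref{eq:dyadic} is at most $KAh^{(2-j-s)/3}$. By Step 1, \eqref{eq:morrey} holds with $s=1/3$ and $A=KE$. This proves (i).

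\emph{Step 3.} If $f$ is bounded, then $\cK\widetilde w$ is bounded by (i). We have $f_0=\cK\widetilde w+(a_0-a)\widetilde w_{zz}$, and $|a-a_0|\le K(\varrho\wedge1)$ on $Q_\varrho(q_0)\cap U'$. Hence \eqref{eq:morrey} holds with $s=0$ and with $A$ bounded by the right-hand side of (ii). This gives the exponents $2/3$ and $1/3$. Finally, with $j=1$ and $\delta=d(q_0,q_1)$, the bound \eqref{eq:dyadic} is at most $KA\delta(1+|\log\delta|)$.
\end{proof}

Under Assumption \ref{ass:2}-(ii), let $\partial C(y,\xi)$ be the subdifferential of $C(y,\cdot)$, extended by $+\infty$ outside $[0,L]$. Its resolvent and its Yosida approximation are
$$\pi(y,s):=\argmin_{\xi\in[0,L]}\big(C(y,\xi)+\tfrac12(\xi-s)^2\big),\qquad m(y,s):=s-\pi(y,s).$$
Both are nondecreasing in $s$, and $p\in\partial C(y,\xi)$ if and only if $p=m(y,\xi+p)$.

\begin{lemma}\label{lem:prox}
Under Assumption \ref{ass:2}-(ii), $m$ is Lipschitz. If $p\in\partial C(y,\xi)$, $p'\in\partial C(y',\xi')$ and $h\ge|p-p'|+\sqrt{K_0}\,|y-y'|$, then
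$$|\xi-\xi'|\le h+\Leb\{s:\ |m(y,s)-p|\le h\}.$$
If $C(y,\xi)-\frac{c_0}2\xi^2$ is convex in $\xi$ for some $c_0>0$, the last term is at most $2(1+1/c_0)h$.
\end{lemma}

\begin{proof}
Let $\bar y$ and $\bar\xi$ be the midpoints. The subgradient inequalities, joint convexity and semiconcavity give, in turn,
\begin{align*}
-\tfrac12(p-p')(\xi-\xi')&\le C(y,\bar\xi)+C(y',\bar\xi)-C(y,\xi)-C(y',\xi')\\
&\le C(y,\bar\xi)+C(y',\bar\xi)-2C(\bar y,\bar\xi)\le\tfrac12K_0|y-y'|^2 .
\end{align*}
When $\xi+p=\xi'+p'=s$, this says that $|m(y,s)-m(y',s)|\le\sqrt{K_0}\,|y-y'|$. Also, $m$ is $1$-Lipschitz in $s$. In general, it follows that $|m(y,s)-p|\le h$ at $s=\xi+p$ and at $s=\xi'+p'$. By monotonicity the same holds on the interval between these points, whose length is at least $|\xi-\xi'|-h$. Under strong convexity, each increment of $m(y,\cdot)$ is at least $c_0$ times that of $\pi(y,\cdot)$. Thus $m(y,\cdot)$ has slope at least $c_0/(1+c_0)$, which gives the last claim.
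\end{proof}

\begin{lemma}\label{lem:sharp}
Let $w\in\cS_\loc(\cO)$ satisfy $\cK w=g_1\one_{\{\Phi>0\}}+g_2$ a.e., with $g_1,g_2$ continuous and $\Phi\in C^1$. Suppose that $g_1(q_0)\ne0$, $\Phi_u(q_0)>0$ and, for every $\nu<1$,
$$\Phi(q_0\circ(0,0,s))=O(|s|^{2+\nu}),\qquad\sup_{Q_\varrho(q_0)}|Y\Phi|=O(\varrho^\nu).$$
Then $w$ is not $C^\mu$ near $q_0$ for any $\mu>2/3$.
\end{lemma}

\begin{proof}
A point $q_0\circ(r,u,z)$ of $Q_\varrho(q_0)$ is reached from $q_0\circ(0,0,z)$ by following $Y$ for time $r$ and then moving by $u-rz=O(\varrho^3)$ in the direction $e_u$. Hence $\sup_{Q_\varrho(q_0)}|\Phi|=O(\varrho^{2+\nu})$ for every $\nu<1$.

Suppose that $w\in C^\mu$ near $q_0$, with $\mu\in(2/3,1]$. Choose $k\in(2/\mu,3)$ and put $h:=\varrho^k$. Then $\sup_{Q_\varrho(q_0)}|\Phi|=o(h)$, so $\Phi(\cdot+he_u)>0>\Phi(\cdot-he_u)$ on $Q_\varrho(q_0)$ for small $\varrho$. On this ball, $w_h:=w(\cdot+he_u)-w(\cdot-he_u)$ satisfies
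$$\cK w_h=g_1(q_0)+o(1)+E_h,\qquad\|E_h\|_{L^{18}}=O(h),$$
where $o(1)$ is uniform and $E_h$ comes from the increments of $a$. By dilating and left-translating a fixed bump function, we get $0\le\varphi\in C_c^\infty(Q_\varrho(q_0))$ with
$$\int\varphi=1,\qquad\|\varphi\|_{L^{18/17}}\le K\varrho^{-1/3},\qquad\|(a\varphi)_{zz}-Y\varphi\|_{L^1}\le K\varrho^{-2}.$$
Testing against $\varphi$ gives $|g_1(q_0)|\le o(1)+Kh\varrho^{-1/3}+Kh^\mu\varrho^{-2}$. The right-hand side tends to zero with $\varrho$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CC} \textsc{Caffarelli, L.A., Cabr\'e, X.}\ (1995). \emph{Fully Nonlinear Elliptic Equations}. American Mathematical Society.

\bibitem{Calvia} \textsc{Calvia, A., Gozzi, F., Lippi, F., Zanco, G.}\ (2024). A Simple Planning Problem for COVID-19 Lockdown: A Dynamic Programming Approach. \emph{Econ.\ Theory} \textbf{77}, pp.\ 169--196.

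\bibitem{CdR} \textsc{Chaudru de Raynal, P.-E.}\ (2012). Strong Existence and Uniqueness for Stochastic Differential Equation with H\"older Drift and Degenerate Noise. \textbf{arXiv}: 1205.6688.

\bibitem{ChenHao} \textsc{Chen, Z., Hao, Z.}\ (2026). Strong Well-Posedness of Kinetic SDEs with Spatially $1/2$-H\"older Drifts. \textbf{arXiv}: 2612.34720.

\bibitem{dFSW} \textsc{de Feo, F., \'Swi\c{e}ch, A., Wessels, L.}\ (2023). Stochastic Optimal Control in Hilbert Spaces: $C^{1,1}$ Regularity of the Value Function and Optimal Synthesis via Viscosity Solutions. \textbf{arXiv}: 2310.03181.

\bibitem{DCW} \textsc{Dom\'inguez Corella, A., Wachsmuth, G.}\ (2023). Stability and Genericity of Bang-Bang Controls in Affine Problems. \textbf{arXiv}: 2307.05418.

\bibitem{DY} \textsc{Dong, H., Yastrzhembskiy, T.}\ (2022). Global $L_p$ Estimates for Kinetic Kolmogorov-Fokker-Planck Equations in Nondivergence Form. \emph{Arch.\ Ration.\ Mech.\ Anal.}\ \textbf{245}, pp.\ 501--564. \textbf{arXiv}: 2107.08568.

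\bibitem{FF} \textsc{Federico, S., Ferrari, G.}\ (2021). Taming the Spread of an Epidemic by Lockdown Policies. \emph{J.\ Math.\ Econ.}\ \textbf{93}, 102453. Numbering refers to \textbf{arXiv}: 2007.10870.

\bibitem{FFR} \textsc{Federico, S., Ferrari, G., Rosestolato, M.}\ (2025). Partial Regularity of Semiconvex Viscosity Supersolutions to Fully Nonlinear Elliptic HJB Equations and Applications to Stochastic Control. \textbf{arXiv}: 2501.15285.

\bibitem{GM} \textsc{Gozzi, F., Masiero, F.}\ (2023). Lifting Partial Smoothing to Solve HJB Equations and Stochastic Control Problems. \textbf{arXiv}: 2306.06016.

\bibitem{HSY} \textsc{Hunt, B.R., Sauer, T., Yorke, J.A.}\ (1992). Prevalence: A Translation-Invariant ``Almost Every'' on Infinite-Dimensional Spaces. \emph{Bull.\ Amer.\ Math.\ Soc.}\ \textbf{27}, pp.\ 217--238.

\bibitem{IM} \textsc{Imbert, C., Mouhot, C.}\ (2018). The Schauder Estimate in Kinetic Theory with Application to a Toy Nonlinear Model. \textbf{arXiv}: 1801.07891.

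\bibitem{KS} \textsc{Karatzas, I., Shreve, S.E.}\ (1991). \emph{Brownian Motion and Stochastic Calculus}, 2nd ed. Springer.

\bibitem{KM} \textsc{Kermack, W.O., McKendrick, A.G.}\ (1927). A Contribution to the Mathematical Theory of Epidemics. \emph{Proc.\ R.\ Soc.\ Lond.\ A} \textbf{115}, pp.\ 700--721.

\bibitem{Kolm} \textsc{Kolmogorov, A.N.}\ (1934). Zuf\"allige Bewegungen (Zur Theorie der Brownschen Bewegung). \emph{Ann.\ of Math.}\ \textbf{35}, pp.\ 116--117.

\bibitem{Krylov} \textsc{Krylov, N.V.}\ (1980). \emph{Controlled Diffusion Processes}. Springer.

\bibitem{LS} \textsc{Leobacher, G., Sz\"olgyenyi, M.}\ (2017). A Strong Order 1/2 Method for Multidimensional SDEs with Discontinuous Drift. \emph{Ann.\ Appl.\ Probab.}\ \textbf{27}, pp.\ 2383--2418. Corrected version on \textbf{arXiv}: 1512.02807.

\bibitem{Mimikos} \textsc{Mimikos-Stamatopoulos, N.}\ (2021). Weak and Renormalized Solutions to a Hypoelliptic Mean Field Games System. \textbf{arXiv}: 2105.05777.

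\bibitem{WW} \textsc{Wachsmuth, G., Wachsmuth, D.}\ (2011). Convergence and Regularization Results for Optimal Control Problems with Sparsity Functional. \emph{ESAIM Control Optim.\ Calc.\ Var.}\ \textbf{17}, pp.\ 858--886.

\end{thebibliography}
\end{document}
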